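\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
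\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bze}{\bm{0}}
\newcommand{\bone}{\bm{1}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\centerline{\large\bf A short proof of the consistency of automatic sparse PCA}
\vspace{.4cm}
\centerline{Claude. Autonomous unpublished manuscript}
\vspace{.4cm}

\begin{quotation}
Automatic sparse principal component analysis (A-SPCA) keeps the largest entries of a rescaled sample eigenvector until their squares add up to one. Yata and Aoshima established its consistency and rate of convergence under a strongly spiked model. We give a short, self-contained proof of their theorem at the same rate. The thresholding step is settled by one deterministic inequality. The spectral estimates, which the original proof imports from earlier work, are read off from the eigenvector equation. The argument needs neither a gap between the ordered loadings nor bounded variances of the spiked part, so it yields a more general theorem. The consistency of the shrinkage directions also follows in a few lines.

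\vspace{9pt}
\noindent{\it Key words:} Large $p$ small $n$, Noise reduction, PCA consistency, Spiked model, Thresholding.
\end{quotation}

\section{Introduction}

When the dimension $d$ far exceeds the sample size $n$, a sample eigenvector can be almost orthogonal to the principal component (PC) direction that it estimates; see \citet{JM09}. \citet{JL09}, \citet{SSM13} and \citet{Ma13} recovered consistency for sparse directions by thresholding at suitably chosen levels. \citet{YA12,YA13} corrected the bias of the sample eigenvalues by the noise-reduction (NR) method, and \citet{AY18} analyzed the corresponding directions. Building on this work, \citet{YA25} introduced automatic sparse PCA (A-SPCA), for which no threshold has to be chosen. Their main theorem is the subject of this paper.

Let the columns of $\bX=(\bx_1,\dots,\bx_n)$ be i.i.d.\ $d$-vectors with mean $\bmu$ and covariance matrix $\bSig=\sum_{s=1}^d\lambda_s\bh_s\bh_s^T$, where $\lambda_1\ge\dots\ge\lambda_d\ge0$ and the $\bh_s$ are orthonormal. Put $\bone_n=(1,\dots,1)^T$ and $\bP=\bI_n-\bone_n\bone_n^T/n$. We regard the dual sample covariance matrix $\bS_D=\bP\bX^T\bX\bP/(n-1)$ as acting on $\bone_n^\perp$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_{n-1}$ and orthonormal eigenvectors $\hat{\bu}_1,\dots,\hat{\bu}_{n-1}$. The NR estimators are
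\begin{equation}
\tilde\lambda_j=\hat\lambda_j-\frac{1}{n-j-1}\sum_{s=j+1}^{n-1}\hat\lambda_s
\quad\mbox{and}\quad
\tilde{\bh}_j=\frac{\bX\bP\hat{\bu}_j}{\{(n-1)\tilde\lambda_j\}^{1/2}},
\label{NR}
\end{equation}
with the sign fixed by $\tilde{\bh}_j^T\bh_j\ge0$. Whenever $\tilde\lambda_j>0$, we have $\|\tilde{\bh}_j\|^2=\hat\lambda_j/\tilde\lambda_j\ge1$.

For a vector $\ba$ and $0<\omega\le\|\ba\|^2$, list the entries of $\ba$ by decreasing absolute value, breaking ties by any fixed rule. Keep the shortest initial segment whose sum of squares is at least $\omega$, and set the other entries to zero. Call the result, in the original coordinates, $\cT_\omega(\ba)$. The A-SPCA estimator of $\bh_j$ is
\[
\tilde{\bh}_{j*}=\cT_1(\tilde{\bh}_j).
\]
Theorem 1 of \citet{YA25} states that $\|\tilde{\bh}_{j*}\|^2$ and $\tilde{\bh}_{j*}^T\bh_j$ both equal $1+O_P(\eta_j+n^{-1})$, where $\eta_j$ is the sum of squares of the small entries of $\bh_j$.

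The only earlier proof known to us is the original one, given in (G.1)--(G.29) of the arXiv version of that paper. It starts from expansions of $\tilde\lambda_j$ and $\hat{\bu}_j$ quoted from the supplement of \citet{AY18}. It uses a gap in the ordered entries of $\bh_j$ to show that $\tilde{\bh}_j$ ranks all the large entries first. It then estimates the norm and the inner product separately, according as too many or too few entries are kept. Two recent papers treat related spectral questions, though not thresholding. \citet{Na26} bounded the error of the NR eigenvalues for independent sub-Gaussian factors. \citet{DLH26} reduced the eigenproblem to a leading block under eighth-moment conditions when the effective rank is $o(n)$.

We simplify the proof in two places. (I) We compare A-SPCA with hard thresholding at twice the largest noise entry. The two selected sets are always nested, so the squared distance between the two estimators is the difference of their squared norms. This gives a deterministic inequality that replaces the ranking argument and the analysis after it. (II) We obtain the crucial estimate $\tilde{\bh}_j^T\bh_j=1+O_P(n^{-1})$ from the eigenvector equation and $\|\hat{\bu}_j\|=1$. One calculation covers every $j$, however different the orders of the spikes are. Beyond elementary probability, the only outside result we use is Weyl's inequality.

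Section 2 states the assumptions and the estimates for the NR method. Section 3 presents the deterministic inequality and the main theorem. Section 4 deals with the shrinkage PC directions, and Section 5 concludes. All proofs are in Appendix A.

\section{Preliminary}

This section fixes the model and collects the probabilistic estimates. Limits are taken as $d\to\infty$ and $n\to\infty$, and $C$ denotes a constant that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\bv\|_\infty=\max_l|v_{(l)}|$, where $v_{(l)}$ is the $l$-th entry of $\bv$. For a set $J$ of $|J|$ coordinates, $\bv_J$ agrees with $\bv$ on $J$ and is zero elsewhere.

\subsection{Conditions on the eigenstructure}

The conditions and their labels are those of \citet{YA25}. As in their proofs, bounds imposed on all coordinates are understood to be uniform. Let $m$ be a fixed positive integer. Put $\bSig_2=\sum_{s>m}\lambda_s\bh_s\bh_s^T$ and $\tau=\{\tr(\bSig_2^2)\}^{1/2}$. Let $\sigma_{(l)}$ and $\sigma_{(l),2}$ be the diagonal entries of $\bSig$ and $\bSig_2$.
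\begin{description}
\item[(C-i)] $\liminf\lambda_s/\lambda_{s+1}>1$ for $s<m$, \ $\liminf\lambda_m/\tau>0$, \ and \ $\lambda_{m+1}/\tau\to0$.
\item[(C-ii)] $\liminf\min_l\sigma_{(l),2}>0$ \ and \ $\limsup\max_l\sigma_{(l)}<\infty$.
\end{description}

\subsection{Assumptions on the distribution}

Write $\bx_i-\bmu=\sum_{s=1}^d\lambda_s^{1/2}z_{is}\bh_s$, where $z_{i1},\dots,z_{id}$ are uncorrelated with mean zero and variance one. Put $\bz_s=(z_{1s},\dots,z_{ns})^T$ and $\bar z_s=\bone_n^T\bz_s/n$. Let $\bA_1=\sum_{s\le m}\bh_s\bh_s^T$ and $\bA_2=\bI_d-\bA_1$. The noise vectors are $\by_i=\bA_2(\bx_i-\bmu)$, and $\bY=(\by_1,\dots,\by_n)$.
\begin{description}
\item[(A-i)] $E(z_{is}^2z_{it}^2)=1$ and $E(z_{is}z_{it}z_{iu})=E(z_{is}z_{it}z_{iu}z_{iv})=0$ whenever $s\notin\{t,u,v\}$, and $\limsup\max_s\Var(z_{is}^2)<\infty$.
\item[(A-ii)] For some fixed $t_1,t_2>0$ and all large $d$, \ $E\exp(t_1y_{i(l)}^2)\le C$ and $E\exp(\pm t_2y_{i(l)}z_{ij})\le C$ for all $l\le d$ and $j\le m$.
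\item[($\star$)] $(\log d)/n\to0$.
\end{description}

\subsection{Estimates for the NR method}

We have $\bX-\bmu\bone_n^T=\sum_{s\le m}\lambda_s^{1/2}\bh_s\bz_s^T+\bY$ and $\bA_1\bY=\bze$. Hence, with $\bLam_1=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and $\delta=\tr(\bSig_2)/(n-1)$,
\begin{equation}
\bS_D-\delta\bP=\bU\bLam_1\bU^T+\bR,
\label{dual}
\end{equation}
where
\[
\bU=\frac{\bP(\bz_1,\dots,\bz_m)}{(n-1)^{1/2}},\qquad
\bR=\frac{\bP\bW\bP}{n-1},\qquad
\bW=\bY^T\bY-\tr(\bSig_2)\bI_n .
\]
This splitting, and the control of its remainder by moments, underlie the NR method of \citet{YA12,YA13}.

\begin{lemma}\label{lem:R}
Under (A-i) and (C-i), $\bU^T\bU=\bI_m+O_P(n^{-1/2})$ and
\[
\|\bR\|=o_P(\lambda_m),\quad \tr(\bR)=O_P(\lambda_m),\quad
\|\bR\bU\|=O_P\Big(\frac{\lambda_m}{n^{1/2}}\Big),\quad
\|\bU^T\bR\bU\|=O_P\Big(\frac{\lambda_m}{n}\Big).
\]
\end{lemma}

These bounds give all the spectral information that we need.

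\begin{proposition}\label{pro:NR}
Assume (A-i) and (C-i), and let $j\le m$. Then $\tilde\lambda_j/\lambda_j=1+o_P(1)$,
\[
\tilde{\bh}_j^T\bh_j=1+O_P(n^{-1}),\quad\mbox{and}\quad
(\tilde{\bh}_j^T\bh_s)^2=O_P\big(n^{-1}\min\{1,\lambda_s/\lambda_j\}\big)\quad(s\le m,\ s\ne j).
\]
Moreover, $\hat{\bu}_j=n^{-1/2}(\gamma\bz_j+\bq)$ for a random scalar $\gamma$ and a random vector $\bq$ such that $\gamma^2+\|\bq\|^2=O_P(1)$.
\end{proposition}

The estimates in Proposition \ref{pro:NR} are due to \citet{AY18}; we prove them directly. They describe $\bA_1\tilde{\bh}_j$. The remaining part of $\tilde{\bh}_j$ may have a diverging norm, but it is small in three other senses.

\begin{lemma}\label{lem:e}
Assume (A-i), (A-ii), (C-i) and ($\star$). Let $j\le m$ and $\be=\bA_2\tilde{\bh}_j$. For nonrandom $\bv$ and $J$, which may depend on $d$ and $n$,
\[
(\bv^T\be)^2=O_P\Big(\frac{\|\bv\|^2}{n}\Big),\qquad
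\|\be_J\|^2=O_P\Big(\frac{|J|}{n\lambda_j}\Big),\qquad
\|\be\|_\infty^2=O_P\Big(\frac{\log d}{n\lambda_j}\Big).
\]
\end{lemma}

\citet{YA25} obtained bounds of these three types separately, by splitting $\hat{\bu}_j$ along $\bz_j$. We keep that idea and derive all three from a single inequality.

\section{Consistency of automatic sparse PCA}

In this section, we first treat the truncation $\cT_1$ deterministically and then apply the result to $\tilde{\bh}_j$.

\subsection{A deterministic inequality}

\begin{lemma}\label{lem:det}
Let $\ba=\bb+\bg+\be$ with $\|\ba\|\ge1$. Suppose that $\bb$ vanishes outside a set $J$ and that $|b_{(l)}|\ge4\|\be\|_\infty$ for all $l\in J$. Then $\|\cT_1(\ba)\|^2-1$ and $\|\cT_1(\ba)-\ba_J\|^2$ both lie between $0$ and
\[
\big|\|\ba_J\|^2-1\big|+8\|\bg\|^2+4\|\be\|_\infty^2 .
\]
\end{lemma}

Here $\bg$ is an error that is small in Euclidean norm, whereas $\be$ need only be small entrywise. The lemma reduces the study of A-SPCA to computing the norm of $\tilde{\bh}_j$ on one nonrandom set. Its proof uses the familiar device of thresholding at twice the noise level; see, for example, \citet[Chapter 2]{RH23}.

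\subsection{Rate of convergence}

Let $|h_{oj(1)}|\ge\dots\ge|h_{oj(d)}|$ be the ordered absolute entries of $\bh_j$.
\begin{description}
\item[(C-iii)] For each $j\le m$ there is an integer $k_{j*}$, possibly depending on $d$, such that
\[
\eta_j:=\sum_{s>k_{j*}}h_{oj(s)}^2\to0,\qquad \liminf\lambda_jh_{oj(k_{j*})}^2>0,
\]
and $\limsup|h_{oj(k_{j*}+1)}|/|h_{oj(k_{j*})}|<1$ when $k_{j*}<d$.
\end{description}

\begin{theorem}[Yata and Aoshima, 2025, Theorem 1]\label{thm:main}
Let (A-i), (A-ii), (C-i), (C-ii), (C-iii) and ($\star$) hold. Then, for every $j\le m$,
\[
\|\tilde{\bh}_{j*}\|^2=1+O_P(\eta_j+n^{-1})\quad\mbox{and}\quad
\tilde{\bh}_{j*}^T\bh_j=1+O_P(\eta_j+n^{-1}).
\]
In particular, both quantities tend to one in probability.
\end{theorem}

The proof gives the following more general statement with no extra work.

\begin{theorem}\label{thm:gen}
Assume (A-i), (A-ii), (C-i) and ($\star$). Let $j\le m$, and let $J$ be a nonempty nonrandom set with
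\begin{equation}
\frac{n\lambda_j}{\log d}\,\min_{l\in J}h_{j(l)}^2\to\infty .
\label{min}
\end{equation}
Then $\|\tilde{\bh}_{j*}\|^2-1$, \ $\tilde{\bh}_{j*}^T\bh_j-1$ \ and \ $\|\tilde{\bh}_{j*}-\bh_j\|^2$ are all $O_P(\xi)$, where
\[
\xi=\sum_{l\notin J}h_{j(l)}^2+\frac1n+\frac{|J|+\log d}{n\lambda_j}.
\]
\end{theorem}

\begin{remark}
The deduction of Theorem \ref{thm:main} from Theorem \ref{thm:gen} does not use the gap required in the last part of (C-iii). It uses (C-ii) only to ensure that $\log d=O(\lambda_j)$.
\end{remark}

\begin{remark}
Simulation setting (S-i) of \citet{YA25} is Gaussian with $\bSig=\mathrm{diag}(d^{2/3},d^{1/2},1,\dots,1)$ and $n=\lceil d^{1/2}\rceil$. As they point out, it violates (C-ii). Theorem \ref{thm:gen} with $J=\{j\}$ covers it and gives $\|\tilde{\bh}_{j*}-\bh_j\|^2=O_P(n^{-1})$ for $j=1,2$.
\end{remark}

\section{Application to shrinkage PC directions}

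For $\omega_j\in(0,1]$, the shrinkage PC direction is $\bh_{j\omega}=\cT_{\omega_j}(\bh_j)$ and its estimator is $\tilde{\bh}_{j\omega}=\cT_{\omega_j}(\tilde{\bh}_j)$. Let $k_{j\omega}$ be the number of entries kept in $\bh_{j\omega}$.
\begin{description}
\item[(C-iii')] For each $j\le m$, $\omega_j\lambda_j\to\infty$, and for some fixed integer $r_j\ge0$,
\[
\liminf\lambda_jh_{oj(k_{j\omega}+r_j)}^2>0\quad\mbox{and}\quad
\limsup\frac{|h_{oj(k_{j\omega}+r_j+1)}|}{|h_{oj(k_{j\omega}+r_j)}|}<1 .
\]
\end{description}
The estimates of Section 2 also give the second theorem of \citet{YA25}.

\begin{theorem}[Yata and Aoshima, 2025, Theorem 2]\label{thm:sh}
Let (A-i), (A-ii), (C-i), (C-ii), (C-iii') and ($\star$) hold. Then, for every $j\le m$,
\[
\|\tilde{\bh}_{j\omega}-\bh_{j\omega}\|^2=O_P\{\omega_j(k_{j\omega}^{-1}+n^{-1/2})\}=o_P(\omega_j).
\]
\end{theorem}

\section{Conclusion}

The consistency of A-SPCA rests on two facts. The NR scaling makes the squared norm of $\tilde{\bh}_j$ on the large coordinates of $\bh_j$ nearly one. Two thresholdings of the same vector are close as soon as their squared norms are close. Together, these facts prove the theorem of Yata and Aoshima at its full rate and under weaker conditions. We have not revisited the refined cross-product bound in their Corollary 1 or their results under eighth-moment assumptions.

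\appendix
\section*{Appendix A: Proofs}
\setcounter{section}{1}
\setcounter{equation}{0}

By Weyl's inequality we mean the following fact \citep[Section 4.3]{HJ13}. The $s$-th largest eigenvalue of a symmetric matrix is monotone in the positive-semidefinite order. In particular, adding a symmetric matrix $\bB$ changes it by at most $\|\bB\|$.

\begin{proof}[Proof of Lemma \ref{lem:R}]
The entries of $\bU^T\bU$ are $(\bz_s^T\bz_t-n\bar z_s\bar z_t)/(n-1)$, so the first claim follows from Chebyshev's inequality.

Put $\bz_0=\bone_n$ and let $s,t\in\{0,\dots,m\}$. For nonrandom symmetric $\bB$, (A-i) gives
\begin{equation}
E(z_{is}\by_i)=\bze,\qquad E(z_{is}^2\by_i\by_i^T)=\bSig_2,\qquad
\Var(\by_i^T\bB\by_i)\le C\tr\{(\bB\bSig_2)^2\}.
\label{mom}
\end{equation}
The last bound holds because the products $z_{iu}z_{iv}$, $u\le v$, are uncorrelated and have bounded variances. Applying it conditionally with $\bB=\by_2\by_2^T$, and then with $\bB=\bSig_2$, we get
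\[
E(\by_1^T\by_2)^4\le CE(\by_2^T\bSig_2\by_2)^2\le C\tau^4 .
\]

Split $\bW$ into its diagonal part $\bD$ and its off-diagonal part $\bF$. By (\ref{mom}), $E(D_{ii}^2)\le C\tau^2$. Hence $E\|\bD\|^2\le Cn\tau^2$ and, by the Cauchy--Schwarz inequality, $E|\bz_s^T\bD\bz_t|\le Cn\tau$. For $\bF$, whose off-diagonal entries are $\by_i^T\by_k$, we have
\[
E\|\bF\bz_s\|^2\le n^2\tau^2,\qquad
E(\bz_s^T\bF\bz_t)^2\le2n^2\tau^2,\qquad
E\tr(\bF^4)\le n^4\tr(\bSig_2^4)+Cn^3\tau^4 .
\]
For the first two bounds, expand the squares and use (\ref{mom}). A product of two summands has mean zero unless they involve the same pair $\{i,k\}$, and each summand has second moment $\tau^2$. For the third, a term with four distinct indices has mean $\tr(\bSig_2^4)$. Each of the $O(n^3)$ other terms has mean at most $E(\by_1^T\by_2)^4$, by H\"older's inequality.

Since $\|\bF\|^4\le\tr(\bF^4)$, \ $\tr(\bSig_2^4)\le\lambda_{m+1}^2\tau^2=o(\tau^4)$ and $\|\bz_s\|=O_P(n^{1/2})$, it follows that
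\[
\|\bW\|=o_P(n\tau),\quad\mbox{while}\quad
\|\bW\bz_s\|,\ \ \bz_s^T\bW\bz_t\ \mbox{ and }\ \tr(\bW)=\bz_0^T\bD\bz_0\ \mbox{ are }\ O_P(n\tau).
\]
To pass to $\bR$, use $\bP\bz_s=\bz_s-\bar z_s\bz_0$ with $\bar z_s=O_P(1)$, the identity $\tr(\bP\bW\bP)=\tr(\bW)-\bz_0^T\bW\bz_0/n$, and $\tau=O(\lambda_m)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:NR}]
Let $\theta_s=\hat\lambda_s-\delta$, and let $\rho_1\ge\dots\ge\rho_{n-1}$ be the eigenvalues of $\bU\bLam_1\bU^T$ on $\bone_n^\perp$. Then $\rho_s=0$ for $s>m$. The others are the eigenvalues of $\bLam_1^{1/2}\bU^T\bU\bLam_1^{1/2}$, which lies between the two matrices $(1\pm\|\bU^T\bU-\bI_m\|)\bLam_1$. By Weyl's inequality, (\ref{dual}) and Lemma \ref{lem:R}, both $\rho_s$ and $\theta_s$ equal $\lambda_s\{1+o_P(1)\}$ for $s\le m$. Using (\ref{NR}) and taking the trace in (\ref{dual}), we obtain
\[
(n-j-1)(\theta_j-\tilde\lambda_j)=\sum_{s>j}\theta_s
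=\sum_{s>j}\rho_s+\tr(\bR)+\sum_{s\le j}(\rho_s-\theta_s)=O_P(\lambda_j),
\]
because $|\rho_s-\theta_s|\le\|\bR\|$. Thus
\begin{equation}
\theta_j/\tilde\lambda_j=1+O_P(n^{-1})\quad\mbox{and}\quad\tilde\lambda_j/\lambda_j=1+o_P(1).
\label{theta}
\end{equation}
In particular, $\theta_j$ and $\tilde\lambda_j$ are positive with probability tending to one.

Put $\bc=\bU^T\hat{\bu}_j$. By (\ref{dual}), the eigenvector equation reads
\begin{equation}
\hat{\bu}_j=\bU\bw+\br,\quad\mbox{where}\quad \bw=\bLam_1\bc/\theta_j\quad\mbox{and}\quad\br=\bR\hat{\bu}_j/\theta_j .
\label{eig}
\end{equation}
Lemma \ref{lem:R} gives $\|\br\|=o_P(1)$, and hence $\|\bw\|=O_P(1)$. Substituting (\ref{eig}) into the definition of $\br$ yields $\theta_j\br=\bR\bU\bw+\bR\br$. Taking norms gives $\|\br\|=O_P(n^{-1/2})$. Multiplying the same identity by $\bU^T$ then gives $\bU^T\br=O_P(n^{-1})$. Now multiply (\ref{eig}) by $\bU^T$ and by $\hat{\bu}_j^T$:
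\begin{equation}
\bc=\bw+O_P(n^{-1/2}),\qquad 1=\bc^T\bw+\bw^T\bU^T\br+\|\br\|^2=\bc^T\bw+O_P(n^{-1}).
\label{cw}
\end{equation}

For $s\ne j$ we have $w_s-c_s=(\lambda_s/\theta_j-1)c_s$. By (C-i), the factor $\lambda_s/\theta_j-1$ is bounded away from zero with probability tending to one. So the first part of (\ref{cw}) shows that $c_s$, and then $w_s$, is $O_P(n^{-1/2})$. The second part now gives $c_jw_j=1+O_P(n^{-1})$. By (\ref{NR}),
\[
(\tilde{\bh}_j^T\bh_s)^2=(\lambda_s/\tilde\lambda_j)c_s^2=(\theta_j/\tilde\lambda_j)c_sw_s\qquad(s\le m).
\]
With (\ref{theta}) and $\tilde{\bh}_j^T\bh_j\ge0$, this proves the claims on the inner products. Finally, $\bar z_j$, $\|\br\|$ and the $w_s$ with $s\ne j$ are all $O_P(n^{-1/2})$. Hence (\ref{eig}) gives $\|\hat{\bu}_j-(n-1)^{-1/2}w_j\bz_j\|=O_P(n^{-1/2})$, which is the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:e}]
We have $\be=\{(n-1)\tilde\lambda_j\}^{-1/2}\bY\hat{\bu}_j$. By Proposition \ref{pro:NR} and the Cauchy--Schwarz inequality, there is a single $K=O_P(1)$ such that, for all $\bv$,
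\begin{equation}
(\bv^T\be)^2\le\frac{K\,Q(\bv)}{n\lambda_j},\quad\mbox{where}\quad
Q(\bv)=\frac1n\Big(\sum_{i=1}^nz_{ij}\bv^T\by_i\Big)^2+\frac1n\sum_{i=1}^n(\bv^T\by_i)^2 .
\label{Q}
\end{equation}
By (\ref{mom}), $EQ(\bv)=2\bv^T\bSig_2\bv\le2\lambda_j\|\bv\|^2$. Let $Q_l$ be the value of $Q$ at the $l$-th coordinate vector. Then $EQ_l=2\sigma_{(l),2}\le C$ by (A-ii). Markov's inequality, applied to $Q(\bv)$ and to $\sum_{l\in J}Q_l$, proves the first two claims.

It remains to show that $\max_lQ_l=O_P(\log d)$. The variable $y_{i(l)}z_{ij}$ has mean zero. So (A-ii) and $e^x\le1+x+x^2e^{|x|}$ provide a constant $C_1$ with $E\exp(ty_{i(l)}z_{ij})\le\exp(C_1t^2)$ for $|t|\le t_2/2$. Enlarge $C_1$ so that also $E\exp(t_1y_{i(l)}^2)\le e^{C_1}$. By ($\star$), we may take $t=\pm(n^{-1}\log d)^{1/2}$. The exponential Markov inequality gives
\[
P\Big\{\Big|\sum_iy_{i(l)}z_{ij}\Big|>(C_1+2)(n\log d)^{1/2}\Big\}\le\frac{2}{d^2},\qquad
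P\Big\{t_1\sum_iy_{i(l)}^2>(C_1+1)n\Big\}\le e^{-n}.
\]
Summed over $l\le d$, both bounds tend to zero by ($\star$).
\end{proof}

\begin{remark}
Nothing changes if (A-ii) is imposed on the uncentered vectors $\bA_2\bx_i$. In that case $\sigma_{(l),2}$ and the entries of $\bA_2\bmu$ are bounded. The last paragraph applies to the uncentered analogue $Q_l'$ of $Q_l$, and $Q_l\le2Q_l'+C(1+n\bar z_j^2)$ with $n\bar z_j^2=O_P(1)$.
\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:det}]
Put $\varepsilon=\|\be\|_\infty$ and $\nu(I)=\|\ba_I\|^2$. Let $T$ be the set kept by $\cT_1$, and let $L=\{l:|a_{(l)}|>2\varepsilon\}$. Both are initial segments of the same ordering, so they are nested. If $T\subseteq L$, then $1\le\nu(T)\le\nu(L)$. Otherwise the last index of $T$ is outside $L$, and the minimality of $T$ gives $\nu(L)<1\le\nu(T)\le1+4\varepsilon^2$. The symmetric difference satisfies $\nu(T\triangle L)=|\nu(T)-\nu(L)|$, so in either case
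\begin{equation}
\max\{\nu(T)-1,\ \nu(T\triangle L)\}\le|\nu(L)-1|+4\varepsilon^2 .
\label{nest}
\end{equation}

For $l\in L\setminus J$ we have $|g_{(l)}|\ge|a_{(l)}|-\varepsilon\ge|a_{(l)}|/2$. For $l\in J\setminus L$ we have $|g_{(l)}|\ge4\varepsilon-2\varepsilon-\varepsilon\ge|a_{(l)}|/2$. Hence $\nu(L\triangle J)\le4\|\bg\|^2$, and so
\[
|\nu(L)-1|\le|\nu(J)-1|+4\|\bg\|^2,\qquad
\|\ba_T-\ba_J\|^2=\nu(T\triangle J)\le\nu(T\triangle L)+4\|\bg\|^2 .
\]
Combining these with (\ref{nest}) proves the lemma.
\end{proof}

\begin{proof}[Proofs of Theorems \ref{thm:main} and \ref{thm:gen}]
We begin with Theorem \ref{thm:gen}. Write $\ba=\tilde{\bh}_j$, $\bh=\bh_j$ and $\bv=\bh-\bh_J$, so that $\|\bv\|^2\le\xi$. Decompose
\[
\ba=\bh_J+\bg+\be,\qquad \bg=\bv+(\bA_1\ba-\bh),\qquad \be=\bA_2\ba .
\]
By Proposition \ref{pro:NR}, $\|\bg\|^2$ and $\bh^T\ba-1$ are $O_P(\xi)$. By Lemma \ref{lem:e}, so are $\bv^T\be$, $\|\be_J\|^2$ and $\|\be\|_\infty^2$. Therefore $\|\ba_J-\bh_J\|^2=\|\bg_J+\be_J\|^2=O_P(\xi)$. As in \citet{YA25}, we pass to the complement of $J$ and expand the square:
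\begin{align*}
\bh_J^T\ba&=\bh^T\ba-\bv^T\bg-\bv^T\be=1+O_P(\xi),\\
\|\ba_J\|^2&=\|\ba_J-\bh_J\|^2+2\bh_J^T\ba-(1-\|\bv\|^2)=1+O_P(\xi).
\end{align*}
By (\ref{min}) and Lemma \ref{lem:e}, the hypothesis of Lemma \ref{lem:det} holds for $\bb=\bh_J$ with probability tending to one. Thus $\|\tilde{\bh}_{j*}\|^2-1$ and $\|\tilde{\bh}_{j*}-\ba_J\|^2$ are $O_P(\xi)$. By the triangle inequality, so is $\|\tilde{\bh}_{j*}-\bh\|^2$. The identity $2\tilde{\bh}_{j*}^T\bh=\|\tilde{\bh}_{j*}\|^2+1-\|\tilde{\bh}_{j*}-\bh\|^2$ completes the proof of Theorem \ref{thm:gen}.

For Theorem \ref{thm:main}, let $J$ index the $k_{j*}$ largest absolute entries of $\bh$. By (C-iii), eventually $\lambda_jh_{(l)}^2\ge c$ on $J$ for a constant $c>0$. Hence ($\star$) implies (\ref{min}), and $\|\bh\|=1$ implies $|J|\le\lambda_j/c$. By (C-i) and (C-ii), $d\le C\sum_l\sigma_{(l),2}^2\le C\tau^2\le C\lambda_j^2$, so $\log d=O(\lambda_j)$. Thus $\xi=O(\eta_j+n^{-1})$.
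\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sh}]
Keep $\ba$, $\bh$ and $\be$ as above, and put $\bff=\bA_1\ba-\bh$, $\lambda=\lambda_j$ and $\omega=\omega_j$. By (C-ii), $\lambda_sh_{s(l)}^2\le\sigma_{(l)}\le C$ for all $s$ and $l$. With Proposition \ref{pro:NR} and Lemma \ref{lem:e}, this gives
\[
\|\bh\|_\infty^2=O(\lambda^{-1}),\qquad\|\bff\|_\infty^2=O_P\{(n\lambda)^{-1}\},\qquad\|\ba-\bh\|_\infty^2=o_P(\lambda^{-1}).
\]
Let $J$ index the $k_{j\omega}+r_j$ largest absolute entries of $\bh$. Then $\|\bh_J-\bh_{j\omega}\|^2$ and $\|\bh_J\|^2-\omega$ are $O(\lambda^{-1})=o(\omega)$. On $J$, the numbers $\lambda h_{(l)}^2$ are bounded away from zero and infinity. Hence $|J|$ and $k_{j\omega}$ are of exact order $\omega\lambda\to\infty$. It follows that
\[
\|\ba_J-\bh_J\|^2=\|\bff_J+\be_J\|^2=O_P(\omega/n),\quad\mbox{and so}\quad
\|\ba_J\|^2=\omega+O_P(\lambda^{-1}+\omega n^{-1/2}).
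\]
Also, $0\le\|\tilde{\bh}_{j\omega}\|^2-\omega\le\|\ba\|_\infty^2=O_P(\lambda^{-1})$.

By (C-iii'), the absolute entries of $\bh$ on $J$ exceed those outside $J$ by at least a constant multiple of $\lambda^{-1/2}$. So, with probability tending to one, $J$ is an initial segment in the ordering of $\ba$. It is then nested with the set kept by $\cT_\omega$, and
\[
\|\tilde{\bh}_{j\omega}-\ba_J\|^2=\big|\|\tilde{\bh}_{j\omega}\|^2-\|\ba_J\|^2\big|=O_P(\lambda^{-1}+\omega n^{-1/2}).
\]
The triangle inequality and $\lambda^{-1}=O(\omega/k_{j\omega})$ finish the proof.
\end{proof}

\end{document}
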